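# A Short Convergence Proof for Geometry-Aware Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Khodak, Balcan, and Talwalkar analyze weight-sharing neural architecture search by showing that block-stochastic mirror descent finds an $\varepsilon$-stationary point in $\mathcal O(1/\varepsilon^2)$ steps. Their proof builds an equivalent single-block method in a product geometry and then invokes a theorem of Zhang and He. We replace both layers by one short induction, which uses twice the fact that a function has nonnegative slope at its minimizer. The argument holds for any number of blocks and any step-sizes, and it relies on no cited result. It also settles the constant. The published choice of parameters guarantees stationarity $\frac32\varepsilon$ rather than the stated $\varepsilon$, and we show that $\frac32$ cannot be lowered.

## 1 Introduction

Gradient-based neural architecture search (NAS) trains two kinds of variables together: unconstrained network weights, and architecture parameters that naturally lie in a product of simplices. The GAEA method of Li et al. (2021) gives each its own update, SGD for the former and exponentiated gradient for the latter. Their main theorem bounds how long any such block-stochastic mirror descent takes to reach an approximately stationary point.

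Its proof is indirect. It defines a norm on the product of the blocks, computes the conjugate of its square, lifts the block gradients to a rescaled oracle on the whole space, and identifies the algorithm with single-block mirror descent. Convergence itself is then imported from Zhang & He (2018, Theorem 3.1). We show that it is enough to examine the first step of the original algorithm. Our contributions are these:

1. We give a self-contained proof of the general multi-block bound of Li et al., with identical constants. It consists of two slope computations and an induction (Section 3).
2. We show that their main theorem, which specializes this bound, misstates a numerical constant. We prove it under the same assumptions with the best possible constant (Sections 2 and 4).

**Related Work.** Comparing each iterate with its proximal point is an idea of Davis & Drusvyatskiy (2018), who use the Moreau envelope as a potential. Zhang & He (2018) and Davis et al. (2018) carried it over to Bregman geometry. The same potential drives the proximal regret bounds of Cai et al. (2025) and the composite analysis of Jiang et al. (2026). Our induction rests on this idea too, and we claim only a simpler route through it. Of our two inequalities, (4) is a Bregman form of an estimate of Davis & Drusvyatskiy that also underlies Zhang & He's proof. The other, (5), is the classical one-step bound for mirror descent (Nemirovski et al., 2009, Lemma 2.1). Such a bound is averaged over a random block by Dang & Lan (2015) for convex problems and by Zhao et al. (2022) for Euclidean weakly convex ones. The only earlier proof we know of the multi-block Bregman theorem is that of Li et al., completed by Zhang & He; Section 3.3 compares it with ours. We have not seen the exact constant determined elsewhere.

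## 2 The Block-Stochastic Optimization Problem

### 2.1 Background on Bregman Stationarity

A distance-generating function (DGF) $\phi$ on a convex set $\mathcal X$ has Bregman divergence
$$D(u\|x)=\phi(u)-\phi(x)-\langle\nabla\phi(x),u-x\rangle .$$
For $f:\mathcal X\to\mathbb R$ and $\lambda>0$, the proximal point $p=\operatorname{prox}_\lambda(x)$ is the minimizer of $\lambda f+D(\cdot\|x)$ over $\mathcal X$. The *Bregman stationarity* of $x$ (Zhang & He, 2018) is
$$\Delta_\lambda(x)=\frac{D(x\|p)+D(p\|x)}{\lambda^2}=\frac{\langle\nabla\phi(x)-\nabla\phi(p),\,x-p\rangle}{\lambda^2}.\tag{1}$$

### 2.2 The Algorithm and Its Guarantee

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_b$, where block $i$ has a DGF $\phi_i$ with divergence $D_i$ and a stochastic gradient oracle $G_i$. On the product we use $\phi(x)=\sum_i\phi_i(x_i)$, so that $D(u\|x)=\sum_iD_i(u_i\|x_i)$.

> **Algorithm 1** (block-stochastic mirror descent).
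>
> **Input:** a point $x^{(1)}$ and step-sizes $\eta_1,\dots,\eta_T>0$.
>
> **For** $t=1,\dots,T$: draw a uniform block $i$ and a sample $\xi$, independently of each other and of the past. Keep the other blocks fixed and set
> $$x_i^{(t+1)}=\arg\min_{z\in\mathcal X_i}\ \eta_t\langle G_i(x^{(t)},\xi),z\rangle+D_i(z\|x_i^{(t)}).$$
> **Output:** $\hat x=x^{(t)}$, with $t\in\{1,\dots,T\}$ drawn with probability proportional to $\eta_t$.

NAS has two blocks: weights $w\in\mathbb R^d$ with DGF $\frac12\|w\|_2^2$, and architecture parameters $\theta\in\Theta$ with a DGF $\phi_\Theta$. The following is Assumption 1 of Li et al., with strong convexity normalized as in their appendix.

**Assumption 1.** The set $\Theta$ is convex, $\phi_\Theta$ is 1-strongly-convex w.r.t. a norm $\|\cdot\|$, and $f:\mathbb R^d\times\Theta\to[0,\infty)$ has two properties:

1. $f(w,\theta)+\gamma\phi_\Theta(\theta)$ is convex, where $\gamma>0$.
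2. Its unbiased gradient estimates obey $\mathbb E\|\tilde\nabla_wf\|_2^2\le G_w^2$ and $\mathbb E\|\tilde\nabla_\theta f\|_*^2\le G_\theta^2$.

**Theorem 1.** *Under Assumption 1, put $F=f(x^{(1)})$ and $L^2=G_w^2+G_\theta^2$. After $T$ steps of size $\eta=\sqrt{4F/(\gamma L^2T)}$, Algorithm 1 satisfies*
$$\mathbb E\,\Delta_{\frac1{2\gamma}}(\hat x)\le6\sqrt{\gamma FL^2/T}.$$
*In particular, $T\ge36\gamma FL^2/\varepsilon^2$ steps give $\mathbb E\,\Delta_{\frac1{2\gamma}}(\hat x)\le\varepsilon$.*

Theorem 1 of Li et al. is this statement with $16$ in place of $36$, that is, with $4$ in place of $6$. That version is false. Their own general bound yields $6$, and the slip occurs when it is specialized in their Corollary 1. Section 4 shows that no constant below $6$ is valid, so Theorem 1 is the strongest true form of their statement. The dependence on $\gamma,F,G_w,G_\theta$, and $\varepsilon$ is unchanged, as are the consequences for GAEA.

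## 3 Convergence by Induction

### 3.1 Preliminaries

All domains are convex subsets of finite-dimensional spaces. As in the original statement, oracles are measurable and the minimizers in Section 2 are taken to exist. Existence is automatic when $\mathcal X$ is closed and $f$ and $\phi$ are lower semicontinuous.

**Definition 1.** The **slope** of a convex function $k:\mathcal X\to\mathbb R$ at $z$ toward $u$ is
$$\lim_{s\downarrow0}\frac{k(z+s(u-z))-k(z)}s\ \in\ [-\infty,\ k(u)-k(z)].$$

Slopes are additive in $k$, and every slope at a minimizer is nonnegative.

We allow DGFs that, like the negative entropy, are steep at the boundary. Precisely, at each $z$ we require that either $\phi$ has a gradient, so that its slopes are $\langle\nabla\phi(z),u-z\rangle$, or one of its slopes is $-\infty$. The second case cannot occur at a minimizer of a convex function plus a positive multiple of $\phi$. Hence, starting from a point where $\nabla\phi$ exists, it exists at every iterate and proximal point below.

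### 3.2 Results

**Setting 1.** There are norms $\|\cdot\|_i$, with duals $\|\cdot\|_{i,*}$, such that $D_i(u_i\|x_i)\ge\frac12\|u_i-x_i\|_i^2$. Moreover:

1. $f^*=\inf f$ is finite, and $f+\gamma\phi$ is convex for some $\gamma>0$.
2. At each $x$ we have $\mathbb E\|G_i(x,\xi)\|_{i,*}^2\le L_i^2$, and the vector $\bar g=(\mathbb E\,G_i(x,\xi))_{i=1}^b$ is a subgradient of $f$, meaning that
$$f(u)+\gamma D(u\|x)\ge f(x)+\langle\bar g,u-x\rangle\qquad\text{for all }u\in\mathcal X.\tag{2}$$

We write $L^2=\sum_iL_i^2$. Condition (2) is Zhang & He's definition of a subgradient. It holds for $\bar g=\nabla f(x)$, since the left side is convex in $u$ and the right side is then its tangent at $x$.

**Theorem 2.** *In Setting 1, fix $\hat\gamma>\gamma$ and write $\Delta=\Delta_{1/\hat\gamma}$ and $c=\frac{\hat\gamma-\gamma}{\hat\gamma b}$. For every initial point, every sequence of step-sizes, and every $u\in\mathcal X$,*
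$$c\sum_{t=1}^T\eta_t\,\mathbb E\,\Delta(x^{(t)})\ \le\ f(u)-f^*+\hat\gamma D(u\|x^{(1)})+\frac{\hat\gamma L^2}{2b}\sum_{t=1}^T\eta_t^2.\tag{3}$$

*Proof.* We induct on $T$. For $T=0$ the left side is zero and the right side is nonnegative. For $T\ge1$, let the first step go from $x=x^{(1)}$ to $y=x^{(2)}$, using block $i$ and $g=G_i(x,\xi)$. The right side of (3) is smallest at $p=\operatorname{prox}_{1/\hat\gamma}(x)$, so it suffices to treat $u=p$.

*The slope at $p$ toward $x$.* The function $h=f+\gamma D(\cdot\|x)$ is convex, and $p$ minimizes $h+(\hat\gamma-\gamma)D(\cdot\|x)$. The slope of $h$ is at most $h(x)-h(p)$, which is at most $\langle\bar g,x-p\rangle$ by (2). The slope of $D(\cdot\|x)$ is $-\Delta(x)/\hat\gamma^2$ by (1). The total slope is nonnegative, so
$$\langle\bar g,x-p\rangle\ge\frac{\hat\gamma-\gamma}{\hat\gamma^2}\,\Delta(x).\tag{4}$$

*The slope at $y$ toward $p$.* Since $D$ is a sum over blocks, $y$ minimizes $k(z)=\eta_1\langle g,z_i-x_i\rangle+D(z\|x)$ over all of $\mathcal X$. With $r=\|y_i-x_i\|_i$ we have
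$$k(y)\ge-\eta_1\|g\|_{i,*}\,r+\tfrac12r^2\ge-\tfrac12\eta_1^2\|g\|_{i,*}^2.$$
As $k-\phi$ is affine, $D(p\|y)$ equals $k(p)-k(y)$ minus the slope of $k$. That slope is nonnegative, so
$$D(p\|y)\le D(p\|x)-\eta_1\langle g,x_i-p_i\rangle+\tfrac12\eta_1^2\|g\|_{i,*}^2.\tag{5}$$

*The induction.* The points $x$ and $p$ are not random. Averaging (5) over $i$ and $\xi$, multiplying by $\hat\gamma$, and inserting (4) gives
$$\hat\gamma\,\mathbb E\,D(p\|y)\le\hat\gamma D(p\|x)-c\,\eta_1\Delta(x)+\frac{\hat\gamma L^2}{2b}\eta_1^2.\tag{6}$$
The remaining $T-1$ steps are a run of the algorithm from $y$. Apply the induction hypothesis to that run with $u=p$, and average over $y$:
$$c\sum_{t=2}^T\eta_t\,\mathbb E\,\Delta(x^{(t)})\le f(p)-f^*+\hat\gamma\,\mathbb E\,D(p\|y)+\frac{\hat\gamma L^2}{2b}\sum_{t=2}^T\eta_t^2.$$
Substituting (6) gives (3) for $u=p$. $\qquad\blacksquare$

Minimizing (3) over $u$ and dividing by $c\sum_t\eta_t$ gives exactly the bound on $\mathbb E\,\Delta(\hat x)$ in Theorem 2 of Li et al., without their requirement that the step-sizes be non-increasing. Their appendix words the convexity and subgradient conditions block by block, but its proof uses the joint conditions of Setting 1. Appendix B shows that the blockwise versions do not suffice.

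**Corollary 1.** *In Setting 1 with constant step-size $\eta$,*
$$\mathbb E\,\Delta_{\frac1{2\gamma}}(\hat x)\le\frac{2b\,(f(x^{(1)})-f^*)}{\eta T}+2\gamma L^2\eta .$$

*Proof.* Take $\hat\gamma=2\gamma$ and $u=x^{(1)}$ in (3). $\qquad\blacksquare$

*Proof of Theorem 1.* Adding $\frac\gamma2\|w\|_2^2$ preserves convexity, so Assumption 1 implies Setting 1 with $b=2$ and $f^*\ge0$. At the stated step-size, the two terms of Corollary 1 are at most $2\sqrt{\gamma FL^2/T}$ and $4\sqrt{\gamma FL^2/T}$. $\qquad\blacksquare$

### 3.3 Comparison to the Earlier Proof

The reduction to one block disappears entirely. Only the norm of the block that moved enters (5). We therefore need no product norm, no conjugate of its square, no lifted oracle, and no equivalence of algorithms.

The imported single-block analysis also shrinks. Zhang & He use the three-point inequality to derive a recursion for the Moreau envelope. Summing it bounds the intermediate quantity $f(x)-f(p)-\gamma D(p\|x)$, which must then be converted into $\Delta$. Here $\Delta$ is read off as a slope, and only one random step from a fixed point is ever analyzed. The minimum of $f(u)+\hat\gamma D(u\|x)$ over $u$ is still their envelope, so for $b=1$ our proof streamlines theirs without changing its mechanism.

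Finally, Zhang & He assume a DGF that is continuously differentiable on the whole closed domain. The entropy used by GAEA is not, whereas our proof applies to it as written.

## 4 Tightness of the Guarantee

Our examples use noise to hold the iterates on a circle. For $z\in\mathbb R^2$, let $z^\perp$ be its rotation by a right angle. All norms from here on are Euclidean.

**Claim 1.** *Let $a>0$ and $0<\eta\le\frac12$. On the disk $\|z\|\le a$ with DGF $\frac12\|z\|^2$, consider*
$$q_a(z)=2a\|z\|-\tfrac12\|z\|^2\qquad\text{with oracle}\qquad\nabla q_a(z)\pm\sqrt{2/\eta-1}\;z^\perp,$$
*where the sign is uniform and the oracle returns $0$ at the origin. Then $q_a\ge0$, the function $q_a+\frac12\|\cdot\|^2$ is convex, and the oracle has squared norm at most $2a^2/\eta$. Steps of size $\eta$ preserve the circle $\|z\|=a$, on which $q_a=\frac32a^2$ and $\Delta_{1/2}=4a^2$.*

*Proof.* The first two assertions are immediate. Away from the origin, the squared norm of the oracle is $(2a-\|z\|)^2+(2/\eta-1)\|z\|^2$. This is convex in $\|z\|$, so it is at most $\max\{4a^2,2a^2/\eta\}=2a^2/\eta$.

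On the circle $\nabla q_a(z)=z$, so a step multiplies $\|z\|^2$ by $(1-\eta)^2+\eta^2(2/\eta-1)=1$. For such $z$,
$$\tfrac12q_a(u)+\tfrac12\|u-z\|^2=\tfrac12a^2+\big(a\|u\|-\langle u,z\rangle\big)+\tfrac14\|u\|^2$$
is minimized at $u=0$. Hence $\Delta_{1/2}(z)=4a^2$. $\qquad\blacksquare$

**A counterexample to the published constant.** Let $\Theta$ be the unit disk, $\gamma=1$, and $f(w,\theta)=\frac12|w|+q_1(\theta)$ with $w\in\mathbb R$. Use exact gradients in $w$, and in $\theta$ use the oracle of Claim 1 for $\eta=\frac15$. Start at $w=79$ and $\|\theta\|=1$. Then $F=41$ and $L^2=\frac14+10$.

For $\varepsilon=4.1$, the published parameters are $T=16FL^2/\varepsilon^2=400$ and $\eta=\frac15$. Every iterate has $\|\theta\|=1$ and $w\ge39$, so its proximal point is $(w-\frac14,0)$. Therefore $\Delta_{1/2}=4.25>\varepsilon$ at every iterate of every run.

Nonsmoothness is not the cause. In the terms $\frac12|w|$ and $2\|\theta\|$, replace each norm $v$ by $(v^2+\delta^2)/(2\delta)$ wherever $v\le\delta=0.01$. This makes $f$ smooth and preserves Assumption 1, the constants, and the iterates. The proximal point moves by less than $\delta$, and only in $\theta$, so $\Delta_{1/2}>\frac14+4(0.99)^2>\varepsilon$.

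Appendix A combines the circle with a non-Euclidean coordinate to make both terms of Corollary 1 tight at once.

**Theorem 3.** *Theorem 1 is false if $6$ is replaced by any smaller constant.*

## 5 Conclusion

Block-stochastic mirror descent converges because, up to a second-order error, a step moves the iterate toward its proximal point by an expected amount proportional to its stationarity. Two slopes establish this and an induction accumulates it. The resulting proof treats the blocks directly, covers the entropic geometry of GAEA, and gives the exact worst-case constant in Theorem 1.

## A Proof of Theorem 3

*The instance.* Fix $a>0$ and define
$$\sigma(y)=\frac y{\sqrt{1+y^2}},\qquad F=\tfrac32a^2+\frac1{\sqrt{1+a^2}},\qquad\tau=\frac F{a^2},\qquad Y=2ae^{2\tau}.$$
Let $\Theta$ consist of the pairs $\theta=(z,s)\in\mathbb R^2\times\mathbb R$ with $\|z\|\le a$ and $0\le s\le\sigma(Y)$. Put
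$$\phi_\Theta(\theta)=\tfrac12\|z\|^2-\sqrt{1-s^2},\qquad f(w,\theta)=q_a(z)+\sqrt{1-s^2}.$$
Then $\phi_\Theta$ is smooth and 1-strongly-convex on $\Theta$, we have $f\ge0$, and $f+\phi_\Theta=2a\|z\|$ is convex. So we may take $\gamma=1$. Write $s=\sigma(y)$ with $y\in[0,Y]$, so that $\partial_s\phi_\Theta=y$ and $\partial_sf=-y$. Start at $\|z\|=a$ and $y=a$, where $f=F$.

Given $T$, let $\eta>0$ solve $(2a^2\eta+Y^2\eta^2)T=4F$. Then $\eta T\le2\tau$, and as $T\to\infty$ we have $\eta\to0$ and $\eta T\to2\tau$. Take $T$ large enough that $\eta\le\frac12$. Use the oracle of Claim 1 in $z$ and exact gradients elsewhere. Assumption 1 holds with $G_w=0$ and $L^2=G_\theta^2=2a^2/\eta+Y^2$, and $\eta$ is exactly the step-size of Theorem 1. Also,
$$\sqrt{FL^2/T}=\tfrac12\eta L^2\ \longrightarrow\ a^2\qquad(T\to\infty).$$

*The trajectory.* Both the update and the proximal problem separate over $w$, $z$, and $s$. A $\theta$-step keeps $\|z\|=a$ and sends $y$ to $(1+\eta)y$. The proximal map with $\lambda=\frac12$ fixes $w$, sends $z$ to $0$, and sends $y$ to $2y$. The constraint on $s$ never interferes, because $y\le ae^{\eta T}\le Y/2$ throughout. By (1),
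$$\Delta_{1/2}(\hat x)=4a^2+4y\big(\sigma(2y)-\sigma(y)\big),\qquad y=a(1+\eta)^N,$$
where $N$ counts the $\theta$-steps that precede the output iterate.

*The limit.* Given the output index $t$, the count $N$ is binomial with parameters $t-1$ and $\frac12$. So $\eta N$ has conditional mean $\eta(t-1)/2$ and conditional variance at most $\eta^2T/4\to0$. Since $t$ is uniform, $y$ converges in distribution to $ae^U$, with $U$ uniform on $[0,\tau]$. The stationarity is a bounded continuous function of $y\in[0,Y/2]$. Changing variables and using $a^2\tau=F$ gives
$$\lim_{T\to\infty}\frac{\mathbb E\,\Delta_{1/2}(\hat x)}{\sqrt{FL^2/T}}=4+\frac4F\int_a^{ae^\tau}\big(\sigma(2y)-\sigma(y)\big)\,dy.$$
Now let $a\to0$. Then $F\to1$ and $ae^\tau\to\infty$, so the integral tends to
$$\Big[\tfrac12\sqrt{1+4y^2}-\sqrt{1+y^2}\Big]_0^\infty=\tfrac12 .$$
The ratio therefore comes arbitrarily close to $6$. $\qquad\blacksquare$

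## B Blockwise Hypotheses

Neither joint condition in Setting 1 can be weakened to its blockwise version. This does not affect Theorem 1, whose assumptions are joint. Both examples below use two scalar Euclidean blocks, $\gamma=1$, $\hat\gamma=2$, and $\eta=T^{-1/2}$, so the bound of Corollary 1 tends to zero.

*Convexity.* On $[0,1]^2$, the function $f(x)=3(1-x_1x_2)$ is affine in each block. With exact gradients, a run started at the origin stays there. However, $f(u)+\|u\|^2=3+(u_1-u_2)^2-u_1u_2$ is minimized only at $(1,1)$, so $\Delta_{1/2}(0)=8$.

*Subgradients.* It is well known that partial subgradients need not assemble into a subgradient (see Zhao et al., 2022). For the convex function $f(x)=2|x_1-x_2|+|x_1+x_2|$ on $\mathbb R^2$, zero lies in both partial subdifferentials at $(1,1)$. Oracles that return zero there freeze the algorithm. Yet $f$ has negative slope there toward the origin, so $(1,1)$ is not its own proximal point and $\Delta_{1/2}(1,1)>0$.
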